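# Exact tolerance thresholds for semicontinuous approximate solution maps of convex lexicographic quasiequilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The upper semicontinuity theorem of Wangkeeree, Bantaojai and Yimmuang for lexicographic quasiequilibrium problems assumes that solutions exist and that the set of ties is lower semicontinuous. We determine how much accuracy must be given up to remove both assumptions. Our problems have continuous compact convex constraints in dimension $d$ and $n$ continuous criteria, each convex and of oscillation at most one in its second variable. If violations up to $\varepsilon$ are tolerated and values below $\eta$ count as ties, the solution map is closed and upper semicontinuous. For $\varepsilon+\eta\le1$, it has nonempty values for every such problem if and only if
$$\eta\sum_{j=1}^{\min\{n,d+1\}}(\varepsilon+\eta)^{-j}\le 1 .$$
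For small $\varepsilon$ and parameter-independent constraints, we also find the exact critical diameter below which every family of such problems has a common $\varepsilon$-solution. Its order is $\varepsilon^{\min\{n,d\}}$. Both lower bounds come from examples with linear criteria and decision-dependent constraints.

**Keywords:** lexicographic quasiequilibrium problem; approximate solution; upper and lower semicontinuity; exact threshold

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] gives one framework for optimization problems, variational inequalities and noncooperative games. When several criteria are ranked by priority, the natural order is the lexicographic one. Existence results for this order were obtained by Konnov [2] and by Bianchi *et al.* [3]. The lexicographic cone is not closed, so even smooth convex problems may have no solution, and limits of solutions need not be solutions.

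Stability has therefore been studied under additional hypotheses. Klepikova [4] considered lexicographic optimization. Anh *et al.* gave sufficient conditions for the well-posedness of lexicographic equilibrium problems [5] and for the continuity of their solution maps [6]. Wangkeeree *et al.* [7] allowed two constraint maps that depend on the decision and on the parameter. Assuming solvability, they proved upper semicontinuity and closedness when the map $Z$ of first-criterion ties is lower semicontinuous, and showed that this hypothesis cannot simply be omitted. Their proof of lower semicontinuity uses points that satisfy the first criterion strictly. They worked with two criteria, regarding the general case as similar.

Another approach is to introduce tolerances. Treating small differences as ties goes back to the lexicographic semiorders of Tversky [8], which can have cycles; see also [9]. For leximin optimization, Henzinger *et al.* [10] and Hartman *et al.* [11] studied points that cannot be substantially improved at one level without a loss at an earlier level. Abernethy *et al.* [12] showed that such points can remain far from the exact solution, even on a compact convex set. The familiar device of rapidly decreasing weights (see [13]) suggests that $n$ criteria should cost $n$ powers of the tolerance. We know of no earlier determination of this cost for equilibrium problems.

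We find the cost exactly for convex problems in dimension $d$, normalized as in (A1)–(A3) below. No monotonicity, no concavity in the decision variable and no condition on $Z$ is assumed.

- Theorem 3.2 describes all levelwise tolerances $\varepsilon_k$ and tie widths $\eta_k$, with $\varepsilon_k+\eta_k\le1$, for which the resulting upper semicontinuous map always has nonempty values. For equal tolerances, equal widths and $n\ge2$, the critical width is asymptotic to $\varepsilon^{\min\{n,d+1\}}$. Corollary 3.4 gives the corresponding bound for an arbitrary replacement of the lexicographic cone.
- Theorem 4.2 gives, for small $\varepsilon$ and parameter-independent constraints, the critical diameter for the existence of an $\varepsilon$-solution common to all parameters. Its order is $\varepsilon^{\min\{n,d\}}$. Theorem 4.3 obtains the same order for moving constraints and criteria that are Lipschitz in the second variable.

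Thus each new criterion costs one more power of the tolerance until the dimension is exhausted, and later criteria cost nothing. The existence proofs use the fixed point argument of Shafer and Sonnenschein [14]. Combining such an argument with Carathéodory's theorem follows Greenberg's work on majority rules [15]. The exact constants come from a recurrence for the weights of a convex combination (Lemma 2.3) and from examples in which it holds with equality.

Section 2 states the problem and three lemmas. Section 3 treats upper semicontinuity and closedness, and Section 4 treats lower semicontinuity.

## 2 Preliminaries

Let $X$ be a real normed space of finite dimension $d\ge1$ with closed unit ball $B$. Let $A\subseteq X$ be nonempty, compact and convex, let $\Lambda$ be a compact metric space, and put $I_n=\{1,\dots,n\}$. Distances in $\mathbb R^n$ are taken in the maximum norm. The lexicographic cone $C_L$ consists of $0$ and the vectors whose first nonzero coordinate is positive. Upper and lower semicontinuity (usc, lsc) and closedness of set-valued maps have their usual meanings, as in [7].

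Given $K_1,K_2:A\times\Lambda\to2^A$, $f:A\times A\times\Lambda\to\mathbb R^n$ and $D\subseteq\mathbb R^n$, put
$$E(\lambda)=\{x\in A: x\in K_1(x,\lambda)\},$$
$$S_D(\lambda)=\{x\in E(\lambda): f(x,y,\lambda)\in D\ \text{ for all } y\in K_2(x,\lambda)\}.$$
The problem $(\mathrm{GLQEP}_\lambda)$ of [7] asks for a point of $S_f(\lambda):=S_{C_L}(\lambda)$.

**Definition 2.1** The problem is *admissible* if the following conditions hold.

- (A1) $K_1$ has closed graph, $K_2$ is continuous with nonempty compact convex values, and $K_2\subseteq K_1$.
- (A2) $f$ is continuous, $f(x,x,\lambda)=0$, and each $f_i(x,\cdot,\lambda)$ is convex.
- (A3) $|f_i(x,y,\lambda)-f_i(x,y',\lambda)|\le1$ for all $i,x,y,y',\lambda$.

Condition (A3) only fixes the units, since dividing $f_i$ by a positive constant does not change $S_f$. An admissible problem need not be solvable. For example, take $K_1=K_2=A=[-1,1]$ and $f=\frac12(x(y-x),\,y-x)$. The first criterion forces $x=0$, and $y=-1$ then violates the second.

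**Definition 2.2** We use three approximate solution maps.

(i) Let $\varepsilon_k\ge0$ and $\eta_k>0$ for $k\in I_n$. Put $T=S_D$, where $D$ is the closed set of all $u\in\mathbb R^n$ such that, for every $k$,
$$u_i<\eta_i\ \text{ for all } i<k\quad\Longrightarrow\quad u_k\ge-\varepsilon_k. \tag{2.1}$$
We write $T_{\varepsilon,\eta}$ when all $\varepsilon_k$ equal $\varepsilon$ and all $\eta_k$ equal $\eta$.

(ii) For $\varepsilon>0$, put $S^\varepsilon=S_{\mathbb R^n\setminus N_\varepsilon}$, where
$$N_\varepsilon=\{u\in\mathbb R^n:\ \text{for some }k,\ \ u_k\le-\varepsilon\text{ and } u_i\le0\text{ for all }i<k\}.$$
Such a $k$ is called a *level* of $u$. The points of $S^\varepsilon(\lambda)$ are the *$\varepsilon$-solutions*. This adapts the notion in [10, 11].

(iii) Let $Z_k(x,\lambda)=\{y\in K_2(x,\lambda): f_i(x,y,\lambda)=0\text{ for all }i\le k\}$, so that $Z_0=K_2$ and $Z_1$ is the map $Z$ of [7]. Put
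$$W^\varepsilon(\lambda)=\{x\in E(\lambda): f_k(x,y,\lambda)\ge-\varepsilon\ \text{ for all }k\in I_n,\ y\in Z_{k-1}(x,\lambda)\}.$$

The set $N_\varepsilon$ is closed and disjoint from $C_L$. Directly from the definitions,
$$S_f\subseteq S^\varepsilon\subseteq W^\varepsilon,\qquad T_{\varepsilon,\eta}\subseteq W^\varepsilon,\qquad \bigcap_{\varepsilon>0}W^\varepsilon=S_f. \tag{2.2}$$

Given numbers $\eta_k\ge0$ and $b_k>0$, and indices $k_1<\dots<k_q$, define
$$\Gamma(k_1,\dots,k_q)=\sum_{p=1}^q\frac{\eta_{k_p}}{b_{k_p}b_{k_{p+1}}\cdots b_{k_q}}.$$
The numbers $\Gamma_0=0$ and $\Gamma_p=\Gamma(k_1,\dots,k_p)$ satisfy
$$b_{k_p}\Gamma_p=\Gamma_{p-1}+\eta_{k_p}. \tag{2.3}$$
If all $\eta_k$ equal $\eta$ and all $b_k$ equal $b$, then $\Gamma_p=\eta\,G_p(b)$, where
$$G_p(b)=b^{-1}+\dots+b^{-p},\qquad G_0(b)=0.$$

**Lemma 2.3** *Consider finitely many vectors $u^j\in\mathbb R^n$, with labels $\ell(j)\in I_n$ and weights $t_j>0$ of sum one. Let $k_1<\dots<k_q$ be the labels that occur. For each of these labels $k$, assume that*

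(i) *$u^j_k\le\eta_k$ if $\ell(j)>k$;*

(ii) *$u^j_k\le\eta_k-b_k$ if $\ell(j)=k$;*

(iii) *$|u^j_k-u^l_k|\le1$ for all $j,l$, and $\sum_jt_ju^j_k\ge0$.*

*Then $s_p:=\sum_{\ell(j)\le k_p}t_j\le\Gamma_p$ for $1\le p\le q$. In particular $\Gamma_q\ge1$. If the inequalities in* (ii) *are strict, then $\Gamma_q>1$.*

*Proof* Put $s_0=0$ and let $k=k_p$. By (ii) and (iii), every $u_k^j$ is at most $1+\eta_k-b_k$. Separating the labels below, equal to and above $k$ gives
$$0\le s_{p-1}(1+\eta_k-b_k)+(s_p-s_{p-1})(\eta_k-b_k)+(1-s_p)\eta_k=s_{p-1}+\eta_k-b_ks_p.$$
This inequality is strict if (ii) is strict. The conclusion follows by induction from (2.3), since $s_q=1$. □

The next lemma is the one-agent case of the argument in [14].

**Lemma 2.4** *Let $K:A\to2^A$ be continuous with nonempty compact convex values, and let $\varphi:A\times A\to\mathbb R$ be continuous. Suppose that no fixed point $x$ of $K$ lies in $\operatorname{conv}\{y:\varphi(x,y)>0\}$. Then some $x\in K(x)$ satisfies $\varphi(x,y)\le0$ for all $y\in K(x)$.*

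*Proof* By Berge's maximum theorem, the map $x\mapsto\operatorname{conv}\operatorname{argmax}_{K(x)}\varphi(x,\cdot)$ is usc with nonempty compact convex values. Kakutani's theorem gives a fixed point $x$, which lies in $K(x)$. By hypothesis, the maximum at this point cannot be positive. □

For the lower bounds we let the constraints depend on the decision. Let $\Delta_q$ be the standard simplex in $\mathbb R^q$, with vertices $e_1,\dots,e_q$. When $q\le d+1$, we identify it affinely with a subset of $X$.

**Lemma 2.5** *Let $t\in\Delta_q$ and $0<\gamma<\min_lt_l$. There is a Hausdorff Lipschitz map $K:\Delta_q\to2^{\Delta_q}$, whose values are nonempty polytopes, such that every fixed point $x$ of $K$ satisfies*

(i) *$x\in(1-\gamma)t+\gamma\Delta_q$;*

(ii) *$x+(1-\gamma)(e_j-t)\in K(x)$ for some $j$.*

*Proof* Put $M=q/(\gamma\min_lt_l)$ and
$$K(x)=\bigl\{y\in\Delta_q:\ y_l\le\max\{\gamma,\,1-M(x_l-t_l)\}\ \text{ for all }l\bigr\}.$$
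Each $x\in\Delta_q$ has an index $j$ with $x_j\le t_j$. The $j$th bound is then at least $1$, so $e_j\in K(x)$. By Hoffman's theorem [16], a polyhedron with a fixed constraint matrix is a Lipschitz function of its right-hand side wherever it is nonempty. Hence $K$ is Lipschitz.

Let $x\in K(x)$. If $x_l>t_l$, then $x_l>\gamma$, and the $l$th bound forces $x_l-t_l\le1/M$. Since $\sum_l(x_l-t_l)=0$, we get $x_l\ge t_l-q/M\ge(1-\gamma)t_l$ for every $l$. Thus $x=(1-\gamma)t+\gamma z$ with $z\in\Delta_q$. For $j$ as above, the point in (ii) is $\gamma z+(1-\gamma)e_j$. Its coordinates other than the $j$th are at most $\gamma$, so it belongs to $K(x)$. □

## 3 The upper semicontinuity, closedness and nonemptiness of $T$

We first show that $T$ needs no hypothesis on the ties, and we relate it to $S_f$.

**Lemma 3.1** *For an admissible problem the following hold.*

(i) *$S_D$ is closed and usc for every closed $D$. In particular, so is $T$.*

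(ii) *$S_f(\lambda)=\bigcap_{\varepsilon>0}\bigcup_{\eta>0}T_{\varepsilon,\eta}(\lambda)$.*

(iii) *$S_f$ is closed at $\bar\lambda$ if and only if, for each $\varepsilon>0$, there is $\eta>0$ such that $S_f(\lambda)\subseteq T_{\varepsilon,\eta}(\lambda)$ for all $\lambda$ in a neighborhood of $\bar\lambda$.*

*Proof* (i) Let $x_\nu\in S_D(\lambda_\nu)$ and $(x_\nu,\lambda_\nu)\to(x,\lambda)$. Then $x\in E(\lambda)$. Each $y\in K_2(x,\lambda)$ is a limit of points $y_\nu\in K_2(x_\nu,\lambda_\nu)$, so $f(x,y,\lambda)\in D$. Thus $S_D$ is closed. It is usc because $A$ is compact.

(ii) and (iii) Suppose that $x_\nu\in E(\lambda_\nu)\setminus T_{\varepsilon,1/\nu}(\lambda_\nu)$ and $(x_\nu,\lambda_\nu)\to(x,\lambda)$. Choose $y_\nu\in K_2(x_\nu,\lambda_\nu)$ for which (2.1) fails. Along a subsequence, the failing index is constant and $y_\nu\to y\in K_2(x,\lambda)$. Then $f(x,y,\lambda)\in N_\varepsilon$, so $x\notin S_f(\lambda)$.

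For constant sequences this proves "$\subseteq$" in (ii). Together with the compactness of $A$, it proves necessity in (iii). The reverse inclusion in (ii) follows from (2.2), and sufficiency in (iii) follows from (i) and (ii). □

By (iii), closedness of $S_f$ amounts to a locally uniform choice of the tie width. Our first main result determines which widths can be used for all problems at once without losing solvability.

**Theorem 3.2** *Fix $n$ and $d$. Let $\varepsilon_k\ge0$, $\eta_k>0$ and $b_k:=\varepsilon_k+\eta_k\le1$ for $k\in I_n$. The following are equivalent.*

(i) *$T$ has nonempty values for every admissible problem.*

(ii) *$T$ has nonempty values for every admissible problem in which $K_1=K_2$ is Lipschitz and polytope-valued and $f(x,y,\lambda)=L(y-x)$ with $L$ linear.*

(iii) *$\Gamma(k_1,\dots,k_q)\le1$ whenever $1\le k_1<\dots<k_q\le n$ and $q\le d+1$.*

*Proof* Clearly (i) implies (ii).

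(iii)⇒(i). Fix $\lambda$ and suppress it from the notation. The continuous function
$$\varphi(x,y)=\max_{k\in I_n}\min\{\eta_1-f_1(x,y),\dots,\eta_{k-1}-f_{k-1}(x,y),\,-\varepsilon_k-f_k(x,y)\}$$
is positive exactly when $f(x,y)$ fails (2.1).

Suppose that $x\in\operatorname{conv}\{y:\varphi(x,y)>0\}$. By Carathéodory's theorem, $x=\sum_jt_jy_j$ is a convex combination, with positive weights, of at most $d+1$ such points. Put $u^j=f(x,y_j)$, and let $\ell(j)$ be an index at which $u^j$ fails (2.1). Convexity gives $\sum_jt_ju_k^j\ge f_k(x,x)=0$ for all $k$. Since $-\varepsilon_k=\eta_k-b_k$, the strict form of Lemma 2.3 applies. It yields a chain of length at most $d+1$ with $\Gamma>1$, contrary to (iii).

Lemma 2.4 therefore applies to $K_2$. As $K_2\subseteq K_1$, the point it provides lies in $T(\lambda)$.

(ii)⇒(iii). Suppose that a chain $k_1<\dots<k_q$ with $q\le d+1$ has $\Gamma_q>1$. Put
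$$s_p=\Gamma_p/\Gamma_q,\qquad t_p=s_p-s_{p-1},\qquad \eta'_p=\eta_{k_p}/\Gamma_q<\eta_{k_p}.$$
By (2.3) and $b_k\le1$, the vector $t$ lies in $\Delta_q$ and has positive coordinates. Moreover, $b_{k_p}s_p=s_{p-1}+\eta'_p$. Take $A=\Delta_q$ and define
$$L_{k_p}(z)=\sum_{l<p}z_l+b_{k_p}\sum_{l>p}z_l\qquad(1\le p\le q),$$
with $L_k=0$ for the remaining indices. These functions take values in $[0,1]$ on $A$, so (A3) holds. We have
$$L_{k_p}(t)=s_{p-1}+b_{k_p}(1-s_p)=b_{k_p}-\eta'_p .$$
Consequently, for every $j$,
$$L_{k_p}(e_j-t)=\eta'_p\quad(p<j),\qquad L_{k_j}(e_j-t)=\eta'_j-b_{k_j}<-\varepsilon_{k_j}.$$

Choose $0<\gamma<\min_lt_l$ so small that $(1-\gamma)(\eta'_j-b_{k_j})<-\varepsilon_{k_j}$ for all $j$. Let $K_1=K_2=K$ be given by Lemma 2.5. For any $x\in K(x)$, the point $y=x+(1-\gamma)(e_j-t)\in K(x)$ from that lemma satisfies
$$0\le L_i(y-x)<\eta_i\quad(i<k_j),\qquad L_{k_j}(y-x)<-\varepsilon_{k_j}.$$
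Hence $T$ is empty, and (ii) fails. □

The last display shows that the theorem is unchanged if ties in (2.1) are defined by $|u_i|<\eta_i$.

**Corollary 3.3** *Let $q=\min\{n,d+1\}$, $\varepsilon\ge0$, $\eta>0$ and $\varepsilon+\eta\le1$. Then $T_{\varepsilon,\eta}$ has nonempty values for every admissible problem if and only if*
$$\eta\,G_q(\varepsilon+\eta)\le1.$$
*For fixed $q\ge2$, the largest such $\eta$ is asymptotic to $\varepsilon^q$ as $\varepsilon\downarrow0$. For $q=2$ the condition is $\eta(1-\varepsilon)\le\varepsilon^2$.*

*Proof* The criterion follows from Theorem 3.2 because $G_p$ increases with $p$. The set $T_{\varepsilon,\eta}(\lambda)$ shrinks as $\eta$ grows, so the permitted widths form an interval. If $q\ge2$ and $\eta=c\varepsilon^q$, then $\eta G_q(\varepsilon+\eta)\to c$ as $\varepsilon\downarrow0$, which gives the asymptotic formula. For $q=2$, expand $\eta(1+\varepsilon+\eta)\le(\varepsilon+\eta)^2$. □

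No other replacement of the lexicographic cone rejects violations of size $\varepsilon$ with a better margin.

**Corollary 3.4** *Let $0<\varepsilon\le1$ and $q=\min\{n,d+1\}$. Among all sets $D\subseteq\mathbb R^n$ such that $S_D$ has nonempty values for every admissible problem, the largest distance from $D$ to $N_\varepsilon$ is $1/G_q(\varepsilon)$. It is attained by a closed set.*

*Proof* Taking $f=0$ shows that $0\in D$, so the distance is at most $\varepsilon$. For $0<\mu\le\varepsilon$, we have $\operatorname{dist}(u,N_\varepsilon)\ge\mu$ exactly when $u$ satisfies (2.1) with tolerances $\varepsilon-\mu$ and widths $\mu$. By Corollary 3.3, the closed set of these $u$ gives solvability for every admissible problem if and only if $\mu G_q(\varepsilon)\le1$. Every $D$ at distance at least $\mu$ from $N_\varepsilon$ is contained in this set. □

**Example 3.5** (Linear programs on a fixed cube attain the threshold asymptotically) Let $q=\min\{n,d+1\}\ge2$, $c>1$ and $\eta=c\varepsilon^q$. Put $\eta'=\sqrt c\,\varepsilon^q$ and $b=\varepsilon+\eta'$, with $\varepsilon$ so small that $b<1$. Take $K_1=K_2=A=[0,1]^{q-1}$ and $f(x,y)=g(y)-g(x)$, where $x_0:=0$ and
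$$g_k(x)=(1-b)x_{k-1}-bx_k\quad(k<q),\qquad g_q(x)=x_{q-1},\qquad g_k=0\quad(k>q).$$
This problem is admissible. Define $\sigma_0=0$ and $b\sigma_k=(1-b)\sigma_{k-1}+\eta'$.

Suppose that $x\in T_{\varepsilon,\eta}$. We show by induction that $x_k\ge\sigma_k$ for $k<q$. Given this for all $i<k$, choose $y\in A$ with $y_i=x_i-\sigma_i$ for $i<k$ and $y_k=1$. Then $f_i(x,y)=\eta'<\eta$ for $i<k$. Hence
$$-\varepsilon\le f_k(x,y)=-(1-b)\sigma_{k-1}-b(1-x_k),$$
which says that $x_k\ge\sigma_k$.

Now test level $q$ with $y_i=x_i-\sigma_i$ for all $i<q$. This gives
$$\varepsilon\ge\sigma_{q-1}\ge\eta'(1-b)^{q-2}b^{1-q}=(\sqrt c+o(1))\,\varepsilon ,$$
which is false for small $\varepsilon$. So $T_{\varepsilon,\eta}$ is empty for all small $\varepsilon$.

**Example 3.6** (Convexity cannot be weakened to quasiconvexity) Let $K_1=K_2=A=[0,1]$ and $f=(\min\{y-x,0\},\,x-y)$. All the assumptions hold, except that $f_1(x,\cdot)$ is only quasiconvex. If $x\in W^\varepsilon$, then $y=0$ gives $x\le\varepsilon$, and the tie $y=1$ gives $x\ge1-\varepsilon$. Thus, for $\varepsilon<1/2$, the set $W^\varepsilon$ is empty, and so is every $T_{\varepsilon,\eta}$.

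## 4 The lower semicontinuity of $S^\varepsilon$ and the persistence of $\varepsilon$-solutions

The proof of [7, Theorem 4.2] requires a point $x\in E(\bar\lambda)$ with $f_1(x,y,\bar\lambda)>0$ for all $y\in K_2(x,\bar\lambda)$. This must be counted among its assumptions: Example 3.6 of [7] satisfies the listed hypotheses, yet its solution map is not lsc. No such point exists when $K_1=K_2$, because $f_1(x,x,\bar\lambda)=0$. For $\varepsilon$-solutions none is needed.

**Lemma 4.1** *For an admissible problem and $0<\varepsilon\le1$, the map $S^\varepsilon$ has nonempty values and is lsc wherever $E$ is lsc.*

*Proof* Nonemptiness follows from Corollary 3.4. The set of triples $(x,y,\lambda)$ with $y\in K_2(x,\lambda)$ and $f(x,y,\lambda)\in N_\varepsilon$ is compact. Hence the graph of $S^\varepsilon$ is relatively open in the graph of $E$, which gives the second assertion. □

We now ask how large a perturbation a well-chosen $\varepsilon$-solution survives. Suppose first that $K_1$ and $K_2$, and hence $E$, do not depend on $\lambda$. Define the *diameter* of the family by
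$$\operatorname{diam}f=\max\{|f_i(x,y,\lambda)-f_i(x,y,\lambda')|:\ i\in I_n,\ x\in E,\ y\in A,\ \lambda,\lambda'\in\Lambda\}.$$

Put $r=\max\{1,d-n+2\}$. For $0<\varepsilon<1/2$, define $\delta^*(\varepsilon)$ as follows. If $n>d$, let
$$\delta^*(\varepsilon)=\frac1{G_d(\varepsilon)}=\frac{\varepsilon^d(1-\varepsilon)}{1-\varepsilon^d}.$$
If $n\le d$, put $G=G_{n-1}(\varepsilon)$ and let $\delta^*(\varepsilon)$ be the solution of
$$\psi(\delta):=\frac{(r-1)\bigl(1-(1-\delta)(1-\delta G)\bigr)}{r-\delta G}=\varepsilon,\qquad 0<\delta<\frac1{\max\{1,G\}}. \tag{4.1}$$
On the closure of this interval, $\psi$ increases strictly from $0$ to a value of at least $1/2$. So the solution exists and is unique, and uniqueness makes it continuous in $\varepsilon$. Substituting $\delta=c\varepsilon^n$ in (4.1) shows that
$$\delta^*(\varepsilon)\sim\frac{d-n+2}{d-n+1}\,\varepsilon^n\qquad(n\le d,\ \varepsilon\downarrow0).$$

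**Theorem 4.2** *Let $0<\varepsilon<1/2$, and consider admissible problems whose constraints do not depend on $\lambda$.*

(i) *If $\operatorname{diam}f<\delta^*(\varepsilon)$, then $\bigcap_{\lambda\in\Lambda}S^\varepsilon(\lambda)\ne\emptyset$.*

(ii) *If $\varepsilon<1/(r+1)$ and $\delta>\delta^*(\varepsilon)$, there is such a problem with $\operatorname{diam}f\le\delta$ for which even $\bigcap_{\lambda\in\Lambda}W^\varepsilon(\lambda)$ is empty. It has $r+1$ parameter values, $K_1=K_2$, and $f(x,y,\lambda)=L^\lambda(y-x)$ with $L^\lambda$ linear.*

*Proof* (i) Put $\delta=\operatorname{diam}f$, and suppose that there is no common $\varepsilon$-solution. For each $\gamma>0$, the conclusion of Lemma 2.4 then fails for $K_2$ and
$$\varphi(x,y)=\gamma-\min_{\lambda\in\Lambda}\operatorname{dist}(f(x,y,\lambda),N_\varepsilon).$$
So some fixed point $x$ of $K_2$ lies in $\operatorname{conv}\{y:\varphi(x,y)>0\}$. Apply Carathéodory's theorem, let $\gamma\downarrow0$, pass to convergent subsequences and discard zero weights. We obtain $x\in E$ and a convex combination
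$$x=\sum_{j=0}^pt_jy_j,\qquad p\le d,\quad t_j>0,\quad f(x,y_j,\lambda_j)\in N_\varepsilon .$$
Here $p\ge1$, because $f(x,x,\lambda)=0\notin N_\varepsilon$.

Let $\ell(j)$ be a level of $f(x,y_j,\lambda_j)$. Number the points so that $\ell(0)$ is the largest level and $t_0$ is the largest weight among the points of that level. Put $\theta=1-t_0$ and $u^j=f(x,y_j,\lambda_0)$.

Convexity gives $\sum_{j\ge0}t_ju^j_k\ge0$. For $k\le\ell(0)$ we have $u_k^0\le0$, and so $\sum_{j\ge1}t_ju^j_k\ge0$. Also $u^j_k\le\delta$ for $k<\ell(j)$, and $u^j_{\ell(j)}\le\delta-\varepsilon$. Lemma 2.3 thus applies to $u^1,\dots,u^p$, with weights $t_j/\theta$, $\eta_k=\delta$ and $b_k=\varepsilon$. If these vectors carry $q$ distinct levels, then
$$\delta\,G_q(\varepsilon)\ge1. \tag{4.2}$$
When $n>d$, this contradicts $q\le d$ and $\delta<1/G_d(\varepsilon)$.

Let $n\le d$ and $G=G_{n-1}(\varepsilon)$. Since $\delta G<1$, inequality (4.2) forces $q=n$. Hence $\ell(0)=n$, all lower levels occur, and at most $d+1-(n-1)=r$ of the points $y_0,\dots,y_p$ have level $n$. Let $s$ be the sum of the $t_j$ with $\ell(j)<n$, and put $\rho=s/\theta$. Lemma 2.3 gives $\rho\le\delta G$. The choice of $t_0$ gives $1-\theta\ge(1-s)/r$, that is,
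$$\theta\le\frac{r-1}{r-\rho}.$$
In the last coordinate, $u_n^0\le-\varepsilon$, so (A3) gives $u_n^j\le1-\varepsilon$ for all $j$. Therefore
$$0\le\sum_{j=0}^pt_ju_n^j\le s(1-\varepsilon)+(\theta-s)(\delta-\varepsilon)-(1-\theta)\varepsilon=s+\delta(\theta-s)-\varepsilon .$$
Combining these estimates, and using $\delta<1$, we obtain
$$\varepsilon\le\theta\bigl(1-(1-\delta)(1-\rho)\bigr)\le\psi(\delta)<\varepsilon,$$
a contradiction.

(ii) *The weights.* By continuity, choose $\beta$ with $\varepsilon<\beta<1/(r+1)$ and $\alpha:=\delta^*(\beta)<\delta$. Put $q=\min\{n,d+1\}$ and
$$\theta=\begin{cases}\beta,&n>d,\\[2pt] \dfrac{r-1}{r-\alpha G_{n-1}(\beta)},&n\le d.\end{cases}$$
Let $s_i=\alpha\theta G_i(\beta)$ for $0\le i<q$, and put $s=s_{q-1}$ and $\tau=1-\theta$. In both cases, the definitions of $G_i$ and $\delta^*$ give
$$\beta s_i=s_{i-1}+\alpha\theta\quad(1\le i<q),\qquad s+r\tau=1,\qquad s+\alpha(\theta-s)=\beta. \tag{4.3}$$
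It follows that $\theta-s=(r-1)\tau\ge0$. Hence $s\le\beta<1/(r+1)<\tau$, and so $\theta<1-s$. Also $\alpha\le1$, and $\alpha\le\beta$ when $q\ge2$.

The set $J=\{q,\dots,d+1\}$ has $r$ elements. Define $t\in A:=\Delta_{d+1}$ by $t_i=s_i-s_{i-1}$ for $i<q$ and $t_j=\tau$ for $j\in J$. All its coordinates are positive.

*The criteria.* Let $\Lambda=\{0\}\cup J$. For $i<q$, let $a_i(l)$ equal $1-\beta$, $-\beta$ or $0$ according as $l<i$, $l=i$ or $l>i$. Define linear functions by their values at the vertices:
$$L_i^\lambda(e_l)=a_i(l)+\alpha\,\mathbf 1_{\{l\ne\lambda\}}\quad(\lambda\in J),\qquad L_i^0(e_l)=a_i(l)+\frac{\alpha\theta}{1-s}\,\mathbf 1_{\{l\in J\}}.$$
At level $q$, for $\lambda\in J$, put
$$L_q^\lambda(e_l)=\begin{cases}1-\beta,&l<q,\\ -\beta+\alpha\,\mathbf 1_{\{l\ne\lambda\}},&l\in J.\end{cases}$$
Finally, let $L^0_q=L^q_q$, and let $L_k^\lambda=0$ for $k>q$. These functions have four properties.

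(a) $L^\lambda(t)=0$. For $i<q$, (4.3) gives $\sum_lt_la_i(l)=s_{i-1}-\beta s_i=-\alpha\theta$, and each added term has $t$-mean $\alpha\theta$. At level $q$, the mean is $s-\beta+\alpha(r-1)\tau=0$.

(b) Each $L_k^\lambda$ has oscillation at most one on $A$. For $k<q$ and $\lambda\in J$, its vertex values lie in $[\alpha-\beta,\,1+\alpha-\beta]$. In all other cases they lie in $[-\beta,\,1-\beta]$.

(c) $|L_k^\lambda-L_k^{\lambda'}|\le\alpha$ on $A$, since the terms that depend on the parameter lie in $[0,\alpha]$.

(d) For each vertex $e_j$ there are $\lambda$ and $k$ such that $L_i^\lambda(e_j)=0$ for $i<k$ and $L_k^\lambda(e_j)=-\beta$. Take $(\lambda,k)=(0,j)$ if $j<q$, and $(\lambda,k)=(j,q)$ if $j\in J$.

*The constraints.* Choose $0<\gamma<\min_lt_l$ with $(1-\gamma)\beta>\varepsilon$ and $(1+\gamma)\alpha\le\delta$. Let $K_1=K_2=K$ be given by Lemma 2.5. By (b), the problem is admissible. For $x\in E$, properties (a) and (c) and Lemma 2.5(i) give $|L_k^\lambda(x)-L_k^{\lambda'}(x)|\le\gamma\alpha$. Hence $\operatorname{diam}f\le(1+\gamma)\alpha\le\delta$.

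For any $x\in E$, take $y=x+(1-\gamma)(e_j-t)\in K(x)$ from Lemma 2.5(ii), and take $\lambda,k$ from (d). By (a), $f(x,y,\lambda)=(1-\gamma)L^\lambda(e_j)$. Thus $y\in Z_{k-1}(x,\lambda)$ and $f_k(x,y,\lambda)<-\varepsilon$, so $x\notin W^\varepsilon(\lambda)$. □

When the constraints move with $\lambda$, there may be no common feasible point. One can still find a point near which every feasible point is an $\varepsilon$-solution.

**Theorem 4.3** *Consider an admissible problem with $\operatorname{diam}A\le1$, in which each $f_i(x,\cdot,\lambda)$ is defined, convex and $1$-Lipschitz on all of $X$. Let $\bar\lambda\in\Lambda$, $\varepsilon,\delta,R>0$ and $m=\min\{n,d\}$. Assume that, for all $\lambda\in\Lambda$ and all $x,z\in A$ with $\|x-z\|<R$,*

(i) *$|f_i(x,x+v,\lambda)-f_i(z,z+v,\bar\lambda)|\le\delta$ for all $i\in I_n$ and $v\in B$;*

(ii) *$K_2(x,\lambda)-x\subseteq K_2(z,\bar\lambda)-z+\delta B$.*

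*If $\delta\,G_m(\varepsilon/2)<1$, then there is $\bar x\in E(\bar\lambda)$ such that*
$$\{x\in E(\lambda):\|x-\bar x\|<R\}\subseteq S^\varepsilon(\lambda)\qquad\text{for all }\lambda\in\Lambda.$$

*Proof* For $z\in A$, let $V(z)\subseteq B$ consist of the vectors $y-x$ such that, for some $\lambda$,
$$x\in A,\qquad\|x-z\|<R,\qquad y\in K_2(x,\lambda),\qquad f(x,y,\lambda)\in N_\varepsilon .$$
We claim that every $w\in\operatorname{conv}V(z)$ has $\|w\|>\delta$.

Suppose instead that $\|w\|\le\delta$ and $w\in\operatorname{conv}F$ for a finite set $F\subseteq V(z)$. For each element of $F$, fix a triple $(x,y,\lambda)$ as above and a level of $f(x,y,\lambda)$. Put $h(v)=f(z,z+v,\bar\lambda)$. We find a convex combination $w'=\sum_jt_jv_j$ of elements of $F$, involving at most $m$ distinct levels, such that $h_k(w')\ge-\delta$ at each of those levels.

- If $n\le d$, take $w'=w$. The bound follows from $h(0)=0$ and the Lipschitz condition.
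- If $n>d$ and $0\notin\operatorname{conv}F$, let $w'$ be the first point at which the segment from $0$ to $w$ meets $\operatorname{conv}F$. It lies on a supporting hyperplane, so it is a convex combination of at most $d$ elements of $F$. Again $\|w'\|\le\delta$.
- If $n>d$ and $0\in\operatorname{conv}F$, write $0$ as a convex combination, with positive weights, of at most $d+1$ elements of $F$. Let $v_0$ have the largest level $k_0$ among them, with triple $(x_0,y_0,\lambda_0)$. Since $v_0\ne0$, we have $0=cv_0+(1-c)w'$, where $0<c<1$ and $w'$ is a convex combination of the others. For $k\le k_0$, the convex function $f_k(x_0,x_0+\cdot,\lambda_0)$ vanishes at $0$ and is nonpositive at $v_0$. So it is nonnegative at $w'$, and (i) gives $h_k(w')\ge-\delta$.

Put $u_k^j=(h_k(v_j)+\delta)/2$. By (i), convexity and $\|v_j-v_l\|\le2$, these vectors satisfy the hypotheses of Lemma 2.3 with $\eta_k=\delta$ and $b_k=\varepsilon/2$. Thus $\delta G_m(\varepsilon/2)\ge1$. This contradiction proves the claim.

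For each $v$, the set $\{z:v\in V(z)\}$ is open in $A$. Hence $U=\{z:V(z)\ne\emptyset\}$ is open in $A$. A partition of unity, as in [17], gives a continuous selection $w(z)\in\operatorname{conv}V(z)$ on $U$. Define
$$\Phi(z)=\begin{cases}K_2(z,\bar\lambda)\cap(z+w(z)+\delta B),&z\in U,\\ K_2(z,\bar\lambda),&z\notin U.\end{cases}$$
The values are compact and convex, and they are nonempty by (ii) and the convexity of $K_2(z,\bar\lambda)$. The graph is closed because $U$ is open.

Kakutani's theorem gives $\bar x\in\Phi(\bar x)$, and then $\bar x\in E(\bar\lambda)$. If $\bar x\in U$, we would have $\|w(\bar x)\|\le\delta$, contrary to the claim. Therefore $V(\bar x)=\emptyset$, which gives the conclusion. □

**Example 4.4** (The exponent in Theorem 4.3 cannot be lowered) Take a problem from Theorem 4.2(ii), and give $X$ the norm whose unit ball is $A-A$. Its criteria are $1$-Lipschitz by (b). By (c) and the Lipschitz continuity of $K$, hypotheses (i) and (ii) hold with $2\delta$ in place of $\delta$ once $R$ is small. The conclusion fails, because $\bar x$ would be a common $\varepsilon$-solution. Since $\delta$ is any number above $\delta^*(\varepsilon)$, the order $\varepsilon^{\min\{n,d\}}$ is optimal for fixed $n$ and $d$.

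## 5 Conclusion

For admissible problems, tolerances remove the assumptions of solvability and of lower semicontinuous ties, and Theorem 3.2 gives the exact price. For $n\ge2$ the critical tie width has order $\varepsilon^{\min\{n,d+1\}}$, while the critical size of convex perturbations has order $\varepsilon^{\min\{n,d\}}$. The two orders differ precisely when there are more criteria than dimensions.

The examples that attain the exact constants use decision-dependent constraints. For fixed constraints we have shown only that the tie threshold is asymptotically sharp. Theorem 4.2 leaves open the borderline case $\operatorname{diam}f=\delta^*(\varepsilon)$ and, when $n\le d$, the sharpness of $\delta^*(\varepsilon)$ for $\varepsilon\ge1/(d-n+3)$.
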